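# How Many Oversized Items Can Recourse Absorb in Online Unweighted Knapsack with Removal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online unweighted knapsack problem with removable items, an upper bound $u$ on the item sizes gives competitive ratios that tend to $1$ as $u$ tends to $0$. We ask what remains of this when up to $m$ items violate the bound and a deterministic algorithm may reinsert discarded items $r$ times in total (recourse). For fixed $m$ and $r$, we show that the best ratio tends to $1$ as $u\to0$ if and only if $m\le\lceil 2\sqrt{r+1}\,\rceil$. Up to this threshold, the ratio $1-u$ is achieved without knowing $u$ or $m$. It is exactly optimal when $m\ge1$ and $u=1/k$ for an integer $k\ge r+3$. The threshold is sharp: for fixed $\varepsilon>0$, large $r$ and $m\ge(2+\varepsilon)\sqrt r$, the best ratio is $1-\Theta(1/r)$ for every $u$, with constants depending only on $\varepsilon$. To prove this, we show that $r$ recourse operations give ratio $1-O(1/r)$ on arbitrary instances. This matches the known impossibility bound $1-\frac1{r+2}$ up to the constant factor in the loss.

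## 1 Introduction

An instance of the online unweighted knapsack problem is a sequence of items $o_1,o_2,\dots$ of unknown length, with sizes $|o_i|\in(0,1]$. The value $v(S)$ of a set of items is its total size, and $S$ is *feasible* if $v(S)\le1$. Item $o_i$ is revealed in round $i$, and the algorithm must end every round with a feasible set. We write $\mathrm{OPT}_i$ for the largest value of a feasible subset of $\{o_1,\dots,o_i\}$, and $\mathrm{OPT}$ for the optimum of the whole instance.

The competitive ratio (CR) of an algorithm on a class of instances is the infimum of $v(S)/\mathrm{OPT}$ over the class, where $S$ is the final solution. Ratios thus lie in $[0,1]$: algorithms give lower bounds and adversaries give upper bounds. With irrevocable decisions, no deterministic algorithm has a positive CR [11]. If packed items can be removed for free, the best deterministic CR is $\phi^{-1}\approx0.618$ [10]. We allow removal throughout.

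There are two known ways to go further that concern us. The first is *recourse*. Rejected and removed items go to a buffer, and moving an item from the buffer to the knapsack counts as one recourse operation. Böckenhauer et al. [3] proved that with $r\ge1$ operations in total the CR is at most $\frac{r+1}{r+2}$, and that this is tight for $r\le3$. They also gave an algorithm for arbitrary $r$, whose guarantee does not match this bound. The second is an upper bound $u$ on the item sizes, for which Gourvès and Pagourtzis [8] obtained ratios that tend to $1$ as $u\to0$.

Fotakis et al. [6] combined the two. For example, they achieve CR $\frac{k+1}{k+2}$ with $\lfloor k/2\rfloor$ recourse operations when $u\le1/k$ and $k\ge3$. They also designed *adaptive* algorithms, which do not know $u$, and an algorithm that receives a possibly wrong prediction of $u$.

All the adaptive guarantees in [6] are functions of the largest item of the instance. One item of size $1/2$ among arbitrarily many tiny ones reduces each of them to $\phi^{-1}$. Yet a size bound learned from past instances may well fail in just this way, by holding for all but a few items. This leads to our question:

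> *How many items may violate the size bound before it stops being useful, and how does this number depend on the available recourse?*

### 1.1 Contribution

Call an item an *outlier* if its size exceeds $u$. Consider the instances with at most $m$ outliers, and the deterministic algorithms that know $u$ and $m$ and use at most $r$ recourse operations. The *loss* $L(u,m,r)$ is one minus the supremum of their CRs. The setting of [6] is $m=0$, and that of [3] is $u=1$. Running time is not restricted. Let

$$F(m)=\Big\lfloor\frac{(m-1)^2}{4}\Big\rfloor=\sum_{d=0}^{m-1}\Big\lfloor\frac d2\Big\rfloor,\qquad m_r=\big\lceil2\sqrt{r+1}\,\big\rceil .$$

Then $F(m)\le r$ if and only if $m\le m_r$. For $r=0,1,2,3,4$ we have $m_r=2,3,4,4,5$. Table 1 lists our results.

| Outliers | Further conditions | Loss $L(u,m,r)$ | Reference |
|---|---|---|---|
| $m\le m_r$ | none | at most $u$ | Theorem 1 |
| $1\le m\le m_r$ | $u=1/k$, integer $k\ge r+3$ | exactly $u$ | Corollary 1 |
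| $m\le m_r$ | $r\ge1$ | $\Theta(\min\{u,1/r\})$ | Corollary 2 |
| $m>m_r$ | none | at least $4^{-(m_r+1)}$ | Lemma 2 |
| $m\ge(2+\varepsilon)\sqrt r$ | $r\ge r_\varepsilon$ | at least $c_\varepsilon/r$ | Theorem 3 |
| any $m$ | $r\ge1$ | at most $1000/r$ | Theorem 2 |

**Table 1.** Bounds on the loss. The positive constants $c_\varepsilon$ and $r_\varepsilon$ depend only on $\varepsilon>0$.

Section 2 shows that $m_r$ is the exact number of outliers for which the loss still vanishes with $u$. The algorithm is adaptive. Its guarantee depends on the $(m_r+1)$-th largest item instead of the largest one.

Section 3 shows that the transition is abrupt. With a factor $1+\varepsilon$ more outliers, even an arbitrarily small $u$ improves the loss by at most a constant factor over having no size bound at all. This requires determining the loss on unrestricted instances, which we show to be $\Theta(1/r)$. To our knowledge, this order was not known in the model of [3]. We have not optimized the constant $1000$, and that bound says nothing for small $r$.

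### 1.2 Additional Related Work

Berndt et al. [1] study knapsack and subset sum with bounded migration, where the volume that may be repacked is proportional to the volume that has arrived. Their budget grows with the instance, whereas ours is a fixed number of items. They repack to an offline solution only occasionally, and their impossibility results force an algorithm to alternate between two solutions. We use both ideas. In particular, we claim no novelty for the rule of following the optimum lazily (compare also the algorithm for general $r$ in [3]). What is new is the count of its recourse operations and the instances that match this count.

Other ways of postponing decisions include a buffer of bounded size [9] and paid reservation combined with removal [4, 5]. For the removable problem, advice is studied in [2], and randomization and predictions are studied in [7]. We are not aware of earlier work on this problem with a size bound that admits a limited number of exceptions.

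## 2 Instances with Few Outliers

### 2.1 A Lower Bound on the Competitive Ratio

The *gap* of a feasible set $S$ is $1-v(S)$. We will use the following standard fact several times.

**Observation 1.** *Suppose that $A$ is feasible, $A\cup Z$ is infeasible, and all items of $Z$ have size at most $g$. Then $A\cup Z$ has a feasible subset with gap less than $g$.*

*Proof.* Add the items of $Z\setminus A$ to $A$ one at a time, and stop before the first one that does not fit. ∎

All our positive results use Algorithm 1, called FOLLOW. It packs every new item that fits. In its *first phase* it maintains an optimal solution, paying from a budget of $r_0$ recourse operations. When it cannot afford the next change, it enters its *second phase*, in which it moves to an optimal solution only if this gains more than $\lambda$. With $\lambda=1$, the second phase uses no recourse.

**Algorithm 1:** FOLLOW$(r_0,\lambda)$, for an integer $r_0\ge0$ and $\lambda\in(0,1]$

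```
 1: S ← ∅, τ ← 0, budget ← r₀
 2: while a new item oᵢ arrives do
 3:     if v(S) + |oᵢ| ≤ 1 then
 4:         S ← S ∪ {oᵢ}
 5:     else
 6:         T ← an optimal solution for {o₁, …, oᵢ}
 7:         R ← T \ (S ∪ {oᵢ})
 8:         if τ = 0 and v(T) > v(S) and |R| > budget then
 9:             τ ← λ                     ▷ the second phase begins
10:         if v(T) > v(S) + τ then
11:             S ← T                     ▷ |R| recourse operations
12:             if τ = 0 then budget ← budget − |R|
13:         else
14:             send oᵢ to the buffer
```

An execution of line 11 is a *switch*, and the item $o_i$ of that round is its *trigger*.

**Observation 2.** *The gap of $S$ never increases. After every round $i$, we have $v(S)\ge\mathrm{OPT}_i-\tau$, and every buffered item is larger than the gap of $S$. The solution produced by a switch contains its trigger.*

*Proof.* The first statement is clear. Line 4 preserves $v(S)\ge\mathrm{OPT}_i-\tau$ because $\mathrm{OPT}_i\le\mathrm{OPT}_{i-1}+|o_i|$, and lines 10–11 enforce it in the other rounds. An item sent to the buffer at line 14 does not fit, and after a switch no buffered item fits because $T$ is optimal. Finally, a switch has $v(T)>v(S)+\tau\ge\mathrm{OPT}_{i-1}$, so $o_i\in T$. ∎

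Let $u_t$ denote the $t$-th largest item size of the instance, with $u_t=0$ if there are fewer than $t$ items.

**Theorem 1.** *If $F(m)\le r_0$, then on every instance the final solution of FOLLOW$(r_0,\lambda)$ satisfies*
$$v(S)\ge\min\{\mathrm{OPT},\,1-u_{m+1}\}.$$
*In particular, FOLLOW$(r,1)$ uses at most $r$ recourse operations, and for every $u$ it is $(1-u)$-competitive on the instances with at most $m_r$ items larger than $u$.*

The theorem rests on the fact that the budget can only be exhausted by many items larger than the current gap.

**Lemma 1.** *Suppose that line 9 is executed in round $i$, and let $h$ be the gap of $S$ at the start of that round. If exactly $M$ of the items $o_1,\dots,o_i$ are larger than $h$, then $F(M)>r_0$.*

*Proof.* Call an item *big* if its size exceeds $h$. Take the switches of the first phase, followed by the unaffordable switch of round $i$, and number them $1,\dots,N$. Together they require more than $r_0$ reinsertions. We show that they require at most $F(M)$.

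Just before each of these switches the gap is at least $h$. Hence the triggers $x_1,\dots,x_N$ are big, because they do not fit. The reinserted items are big by Observation 2.

An item that is packed just after switch $j$ stays packed until switch $j+1$, so switch $j+1$ does not reinsert it. This gives three bounds:

- the trigger $x_j$ is reinserted at most $\lfloor(N-j)/2\rfloor$ times;
- every item is reinserted at most $\lceil N/2\rceil$ times;
- an item that switch $1$ does not reinsert is reinserted at most $\lfloor N/2\rfloor$ times.

If $M=N$, the first bound sums to $F(M)$ and we are done. So let $M>N$.

We claim that some big item is neither a trigger nor reinserted by switch $1$. This is clear if the buffer is empty before switch $1$. Otherwise, let $y$ be an item sent to the buffer before switch $1$. Let $S$ be the solution at that moment, and let $g\ge h$ be its gap. By Observation 2, $S$ is optimal for the items revealed so far, including $y$. If all items of $S$ had size at most $g$, then Observation 1 with $A=\{y\}$ and $Z=S$ would give a better solution. So $S$ contains a big item. This item arrived before $x_1$ and stays packed until switch $1$, which proves the claim.

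Since $\lceil N/2\rceil\le\lfloor d/2\rfloor$ for $d\ge N+1$, the number of reinsertions is at most
$$\sum_{d=0}^{N-1}\Big\lfloor\frac d2\Big\rfloor+\Big\lfloor\frac N2\Big\rfloor+(M-N-1)\Big\lceil\frac N2\Big\rceil\le\sum_{d=0}^{M-1}\Big\lfloor\frac d2\Big\rfloor=F(M).\qquad∎$$

*Proof of Theorem 1.* If the first phase never ends, the final solution is optimal. Otherwise, Lemma 1 gives $F(M)>r_0\ge F(m)$. Hence $M\ge m+1$ and $u_{m+1}>h$. The gap never increases, so $v(S)\ge1-h>1-u_{m+1}$. The statement about the CR follows because $\mathrm{OPT}\le1$. ∎

### 2.2 Upper Bounds on the Competitive Ratio

A prefix of an instance with at most $m$ outliers is again such an instance. An algorithm must therefore meet its CR after every round. We first show that one more outlier than in Theorem 1 is too many.

**Lemma 2.** *If $F(m)>r$, then every deterministic algorithm with at most $r$ recourse operations has CR at most $1-4^{-m}$ on the instances with at most $m$ items. Consequently, $L(u,m,r)\ge4^{-(m_r+1)}$ for every $u$ and every $m>m_r$.*

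*Proof.* Let $g_i=4^{-i}$. The sizes are
$$|o_1|=1-g_1,\qquad|o_2|=1-g_2,\qquad|o_i|=g_{i-2}-g_i\quad(3\le i\le m).$$
The set $T_i=\{o_i,o_{i-2},o_{i-4},\dots\}$ has gap $g_i$. We show that every other feasible set $T\subseteq\{o_1,\dots,o_i\}$ has gap more than $2g_i$.

If $T$ contains neither $o_1$ nor $o_2$, then $v(T)\le g_1+g_2=5/16$, which suffices. Otherwise there is a largest index $l\ge1$ with $T\cap\{o_1,\dots,o_l\}=T_l$, and $l<i$. The item $o_{l+1}$ is larger than $g_l$, so it is not in $T$. By the maximality of $l$, the set $T$ does not contain an item of index $l+2$. The items of index at least $l+3$ have total size at most $g_{l+1}+g_{l+2}=\frac5{16}g_l$. The gap of $T$ is therefore at least $\frac{11}{16}g_l\ge\frac{11}4g_i$.

We have $\frac{1-2g_i}{1-g_i}\le1-g_i\le1-4^{-m}$. So an algorithm with CR above $1-4^{-m}$ holds $T_i$ after round $i$, for every $i$. Since $T_i$ and $T_{i-1}$ are disjoint, round $i$ costs $|T_i|-1=\lfloor(i-1)/2\rfloor$ recourse operations. The total is $F(m)>r$, a contradiction.

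For the last statement, use the instance with $m_r+1$ items, which has at most $m_r+1$ outliers whatever $u$ is. ∎

Next we show that a single outlier already makes the ratio $1-u$ optimal when $u=1/k$ and $k\ge r+3$.

**Lemma 3.** *For all integers $k\ge r+3$ and $m\ge1$, we have $L(1/k,m,r)\ge1/k$.*

*Proof.* Reveal one item of size $1-\frac1k+\varepsilon$, for a small $\varepsilon>0$, and then $k$ items of size $\frac1k$. The first item fits with no other item.

If the algorithm holds the first item after every round, it ends with value $1-\frac1k+\varepsilon$, while $\mathrm{OPT}=1$. Otherwise, stop after the first round at whose end it does not hold this item. It then holds at most $r+1\le k-2$ items of size $\frac1k$, so its ratio is at most $\frac{k-2}{k-1}\le1-\frac1k$. Let $\varepsilon\to0$. ∎

Theorem 1 and Lemmas 2 and 3 give the following.

**Corollary 1.** *For fixed $m$ and $r$, we have $\lim_{u\to0}L(u,m,r)=0$ if and only if $m\le m_r$. If $1\le m\le m_r$ and $k\ge r+3$ is an integer, then the best CR for $u=1/k$ is exactly $1-1/k$.*

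For comparison with [6], take $u=1/k$ and $r=\lfloor k/2\rfloor$ with $k\ge5$. Without outliers, the best CR is at least $\frac{k+1}{k+2}$. The first outlier lowers it to exactly $\frac{k-1}k$. Further outliers cost nothing as long as their number is at most $m_r\approx\sqrt{2k}$.

## 3 Instances with Many Outliers

### 3.1 A Lower Bound for Arbitrary Item Sizes

We now analyze the second phase of FOLLOW, with no assumption on the instance.

**Theorem 2.** *On every instance, FOLLOW$(r_0,\lambda)$ obtains value at least $(1-2\lambda)\mathrm{OPT}$, and its second phase uses at most $500/\lambda$ recourse operations. Consequently, $L(u,m,r)\le1000/r$ for all $u$, all $m$ and all $r\ge1$.*

Number the switches of the second phase $1,\dots,N$, and assume $N\ge1$. Switch $j$ occurs in round $t_j$, reinserts the set $R_j$, and produces a solution $T_j$ with gap $g_j$. Just before it, the gap exceeds $g_j+\lambda$. By Observation 2,
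$$g_{j+1}<g_j-\lambda\ \text{ for } j<N,\qquad\text{and}\qquad|y|>g_j+\lambda\ \text{ for all }y\in R_j.\tag{1}$$
Since $T_j$ is optimal,
$$\text{no subset of }\{o_1,\dots,o_{t_j}\}\text{ has its value in }(1-g_j,1].\tag{2}$$

From (1) we get $|R_j|<\frac1{(N-j+1)\lambda}$, and so a total of $O(\frac1\lambda\log\frac2\lambda)$ operations. Each scale of gaps contributes $O(1/\lambda)$ to this sum. To remove the logarithm, we show that the scales cannot all be expensive.

The idea is as follows. An expensive late switch reinserts many small items. These items could also be added, one by one, to an earlier solution, and by (2) none of the resulting sets may fill the knapsack too well. The earlier gaps must therefore avoid a dense family of intervals, which leaves room for fewer early switches.

For this to work, most of the small items must lie outside the earlier solution. The next observation will ensure that they do.

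**Observation 3.** *If $y\in R_j$, then the items of size at most $g_j$ revealed up to round $t_j$ have total size less than $|y|$.*

*Proof.* Let $Z$ be the set of these items, and let $S$ be the solution just before switch $j$. The trigger and the buffered items are larger than the gap of $S$, which exceeds $g_j$. Hence $Z\subseteq S$, and $S\cup\{y\}$ is infeasible. If $v(Z)\ge|y|$, then $(S\setminus Z)\cup\{y\}$ is feasible. Observation 1 then gives a feasible set with gap less than $g_j$, contrary to (2). ∎

Let $s_q=4^{-q}$. We say that a number has *level* $q$ if it lies in $(s_{q+1},s_q]$, and the level of an item is the level of its size. The following lemma is a discrete form of the classical argument that porous sets are small. Its proof is in the Appendix.

**Lemma 4.** *Let $s_b\ge\lambda$, and let $E\subseteq[0,s_b]$ be a set of points at pairwise distance at least $\lambda$. Let $Q$ be a finite set of integers $q>b$ with $s_q\ge\lambda$, and let $c_q\in(0,1]$ for $q\in Q$. Suppose that, for each $q\in Q$, every closed subinterval of $[0,s_b]$ of length $2s_q$ contains an open interval of length $c_qs_q$ disjoint from $E$. Then*
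$$|E|\le\frac{2s_b}\lambda\prod_{q\in Q}\Big(1-\frac{c_q}8\Big).$$

*Proof of Theorem 2.* If all items fit together, the algorithm packs them all. Otherwise $\mathrm{OPT}>1/2$, either because some item is larger than $1/2$ or by Observation 1. Observation 2 then gives $v(S)\ge\mathrm{OPT}-\lambda\ge(1-2\lambda)\mathrm{OPT}$. It remains to count the recourse operations.

**Step 1: grouping the reinsertions.** By (1), $|R_N|<1/\lambda$. For each integer $a\ge0$, let $P_a$ be the set of pairs $(j,p)$ with $j<N$ such that the total size of the level-$p$ items of $R_j$ has level $a$. Such a pair satisfies $p\ge a$ and accounts for at most $s_a/s_{p+1}=4^{1-a}4^p$ items. Therefore
$$\sum_{j=1}^N|R_j|\le\frac1\lambda+\sum_{a\ge0}4^{1-a}\sum_{(j,p)\in P_a}4^p.\tag{3}$$
Fix $a$. We show that the inner sum is at most $89/\lambda$.

If $(j,p)\in P_a$, then (1) gives $(N-j)\lambda<g_j<s_p$. So each value of $p$ occurs in at most $s_p/\lambda$ pairs, and contributes at most $1/\lambda$ to the inner sum. We use this for $p=a$ and $p=a+1$. The remaining pairs form the set
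$$P=\{(j,p)\in P_a:p\ge a+2\}.$$

Define
$$c_q=\max\{g_j/s_q:(j,q)\in P\},\qquad\mu_b=\prod_{q>b}\Big(1-\frac{c_q}8\Big),$$
with $c_q=0$ if there is no such pair. Only finitely many $c_q$ are positive, and for these we have $c_q<1$ and $s_q>\lambda$. Let $E_b$ be the set of gaps $g_j$ of level $b$ such that $(j,p)\in P$ for some $p$.

**Step 2: counting the gaps of one level.** We claim that
$$|E_b|\le\frac{2s_b}\lambda\,\mu_b.\tag{4}$$
Assume $E_b\ne\emptyset$, so that $s_b>\lambda$. Let $e$ be the last switch with $g_e\in E_b$, and choose $p$ with $(e,p)\in P$. Since $g_e<s_p$, we have $b\ge p\ge a+2$.

Take any $q>b$ with $c_q>0$, and choose $(f,q)\in P$ with $g_f=c_qs_q$. Then $g_f<s_q\le s_{b+1}<g_e$, so $f>e$.

The level-$q$ items of $R_f$ have total size more than $s_{a+1}$, and each of them is smaller than $g_e$. The set $R_e$ contains an item of size at most $s_p$. By Observation 3, the level-$q$ items revealed up to round $t_e$ thus have total size less than $s_p$. Let $X$ be the set of level-$q$ items of $R_f$ revealed after round $t_e$. Then
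$$v(X)>s_{a+1}-s_p\ge3s_{a+2}>s_b.$$

Order $X$ arbitrarily, and let $0=\sigma_0<\sigma_1<\cdots$ be the values of its prefixes. Let $g_j\in E_b$. Since $j\le e$, the set $T_j$ is disjoint from $X$. Adding the first $l$ items of $X$ to $T_j$ gives a set of value $1-g_j+\sigma_l$, all of whose items are revealed by round $t_f$. Applying (2) to switch $f$, we get
$$g_j\notin[\sigma_l,\ \sigma_l+c_qs_q)\qquad\text{for every }l.$$

Consecutive values $\sigma_l$ differ by at most $s_q$, and the last one exceeds $s_b$. So for every interval $[x,x+2s_q]\subseteq[0,s_b]$, some $\sigma_l$ lies in $[x,x+s_q]$. The interval then contains $(\sigma_l,\sigma_l+c_qs_q)$, which is disjoint from $E_b$. By (1), the points of $E_b$ are at pairwise distance more than $\lambda$. Lemma 4 with $Q=\{q>b:c_q>0\}$ now gives (4).

**Step 3: summing over the levels.** Let $\Gamma$ be the set of pairs $(p,b)$ such that $g_j$ has level $b$ for some $(j,p)\in P$. By (4),
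$$\sum_{(j,p)\in P}4^p\le\sum_{(p,b)\in\Gamma}4^p|E_b|\le\frac2\lambda\sum_{(p,b)\in\Gamma}4^{p-b}\mu_b.\tag{5}$$

Since $\mu_q-\mu_{q-1}=c_q\mu_q/8$, telescoping gives
$$\sum_q\frac{c_q\mu_q}8\le1\qquad\text{and}\qquad\mu_b=\mu_p+\sum_{p<q\le b}\frac{c_q\mu_q}8\quad\text{for }b\ge p.\tag{6}$$

Every $(p,b)\in\Gamma$ satisfies $b\ge p$ and $s_{b+1}<c_ps_p$, that is, $4^{p-b}<4c_p$. For fixed $p$, the numbers $4^{p-b}$ with $(p,b)\in\Gamma$ are distinct powers of $4$, so their sum is at most $\frac{16}3c_p$. Also, $\sum_{p<q}\sum_{b\ge q}4^{p-b}\le\frac49$ for every $q$. Using (6),
$$\sum_{(p,b)\in\Gamma}4^{p-b}\mu_b\le\frac{16}3\sum_pc_p\mu_p+\frac49\sum_q\frac{c_q\mu_q}8\le\frac{128}3+\frac49<\frac{87}2.$$

Hence (5) is at most $87/\lambda$, and the inner sum of (3) is at most $89/\lambda$. Since $\sum_{a\ge0}4^{1-a}=\frac{16}3$, the second phase uses at most $(1+\frac{16}3\cdot89)/\lambda<500/\lambda$ operations.

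Finally, for $r\ge500$ the algorithm FOLLOW$(0,500/r)$ shows that $L(u,m,r)\le1000/r$. For smaller $r$ this bound is trivial. ∎

Together with the upper bound $\frac{r+1}{r+2}$ of [3], Theorem 2 shows that the best CR on unrestricted instances is $1-\Theta(1/r)$. It also determines the order of the loss below the threshold.

**Corollary 2.** *If $r\ge1$ and $m\le m_r$, then $L(u,m,r)=\Theta(\min\{u,1/r\})$, with absolute constants.*

*Proof.* Theorems 1 and 2 give $L(u,m,r)\le\min\{u,1000/r\}$. By [6, Lemma 1], for every integer $k\ge3$ with $u>1/k$, a deterministic algorithm with at most $k-2$ recourse operations has CR at most $1-\frac1{2k}$, even without outliers. Taking $k=\max\{r+2,\lfloor1/u\rfloor+1\}$ gives $L(u,m,r)\ge\min\{\frac u4,\frac1{6r}\}$. ∎

Splitting the budget between the two phases gives both guarantees at once, without knowledge of $u$ or $m$.

**Corollary 3.** *Let $r\ge1$, $\varepsilon\in(0,1)$, $r_0=\lfloor(1-\varepsilon)r\rfloor$ and $\lambda=\min\{1,\frac{500}{\varepsilon r}\}$. Then FOLLOW$(r_0,\lambda)$ uses at most $r$ recourse operations, and on every instance*
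$$v(S)\ge\Big(1-\min\Big\{u_{m_{r_0}+1},\ \frac{1000}{\varepsilon r}\Big\}\Big)\mathrm{OPT}.$$

*Proof.* The second phase uses no recourse if $\lambda=1$, and at most $\varepsilon r$ operations otherwise. The guarantee follows from Theorems 1 and 2. ∎

### 3.2 An Upper Bound Just Above the Threshold

The loss in Lemma 2 is exponentially small in $\sqrt r$. We now show that slightly more items already force a loss of order $1/r$, which by Theorem 2 is the worst possible.

**Theorem 3.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $r_\varepsilon$ with the following property. If $r\ge r_\varepsilon$, then every deterministic algorithm with at most $r$ recourse operations has CR at most $1-c_\varepsilon/r$ on the instances with at most $(2+\varepsilon)\sqrt r$ items. Consequently, $L(u,m,r)\ge c_\varepsilon/r$ for every $u$ whenever $r\ge r_\varepsilon$ and $m\ge(2+\varepsilon)\sqrt r$.*

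To reach the constant $2$, almost every item must be reinserted in almost every second round after its arrival. The instance consists of many small items, called *keys*, and a few items larger than $1/2$, called *anchors*. A parity constraint makes the optimum alternate between an anchor that takes almost all the keys and an anchor that takes few of them.

*Proof.* Fix an integer $J\ge1$, let $K=2J$, and let $n\ge2K+4$ be a multiple of $K$. We construct an instance with $(J+2)n$ items on which a near-optimal algorithm needs $J^2n^2/4$ recourse operations.

**The instance.** Let
$$\omega_j=2^{J-j},\qquad\delta_j=(K+2)^j,\qquad W=2^{J+3}n,\qquad\eta=\frac1{12n\delta_J}.$$
Each item has a positive integer *weight* $w$ and a positive *bonus* $\pi$, and its size is $\frac{w+\eta\pi}{W+1}$. The *room* of an anchor is $W$ minus its weight.

The items arrive in blocks $0,1,\dots,J$. Block $j$ contains $n$ keys, each of weight $\omega_j$ and bonus $\delta_j$. Block $0$ contains nothing else. Each block $j\ge1$ is divided into $n/K$ *epochs*. An epoch consists of an anchor $A$, an anchor $B$, and then $K$ keys.

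Consider an epoch of block $j$. Let $k$ be the number of keys of block $j$ revealed before it, so $k$ is a multiple of $K$ and hence even. Let $\Pi_j$ be the total bonus of the keys of blocks $0,\dots,j-1$. The two anchors are defined as follows.

- The room of $A$ is the total weight of all keys revealed before the epoch. Its bonus is $\alpha$.
- The room of $B$ is $(k+K+1)\omega_j$. Its bonus is $\alpha+\Pi_j$.

In the first epoch of block $j$, the number $\alpha$ is $\delta_j$ plus the largest bonus of an earlier anchor (taken as $0$ if there is none). In each later epoch of the block, $\alpha$ increases by $\delta_j$. The number of items is $(J+1)n+2Jn/K=(J+2)n$.

**Feasible sets.** The total weight of the keys is at most $W/4$, and so is every room. A set of weight at most $W$ therefore contains at most one anchor.

Since $\Pi_j\le n\delta_j$, the largest bonus of an anchor grows by at most $2n\delta_j$ during block $j$. So every anchor has bonus at most $4n\delta_J$. The keys have total bonus at most $2n\delta_J$. A set with at most one anchor thus has bonus at most $6n\delta_J=\frac1{2\eta}$.

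It follows that a set is feasible if and only if its weight is at most $W$. Call a set *full* if its weight is exactly $W$. A full set consists of one anchor and of keys that fill its room exactly. Its value exceeds that of every feasible set that is not full by at least $\frac1{2(W+1)}$.

**Near-optimal sets.** Consider the round of the $i$-th key of an epoch of block $j$, where $1\le i\le K$. The *designated* anchor of this round is the epoch's $A$ if $i$ is even, and its $B$ if $i$ is odd. Write $\omega=\omega_j$, $\delta=\delta_j$, $\delta'=\delta_{j-1}$, and
$$V=\alpha+\Pi_j+(k+i)\delta.$$
Thus $V$ is $\alpha$ plus the total bonus of the keys revealed so far. Every key of an earlier block has bonus at most $\delta'$, and its weight is a multiple of $2\omega$.

Some full set with the designated anchor has bonus at least $V-K\delta'/2$:

- If $i$ is even, take $A$ and all revealed keys except $i/2$ keys of block $j-1$. The bonus is $V-i\delta'/2$.
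- If $i$ is odd, take $B$, all $k+i$ revealed keys of block $j$, and $(K+1-i)/2$ keys of block $j-1$. The bonus is at least $V$.

Every full set with another anchor has bonus at most $V-\delta+K\delta'/2$. There are four cases.

1. *The anchor is $A$ and $i$ is odd.* The room is a multiple of $2\omega$, so the set contains an even number of keys of block $j$. It misses at least one of the $k+i$ revealed ones, and its bonus is at most $V-\delta$.
2. *The anchor is $B$ and $i$ is even.* The set contains an odd number $\kappa\le k+i-1$ of keys of block $j$, and at most $(k+K+1-\kappa)/2$ earlier keys. Its bonus is at most $\alpha+\Pi_j+\kappa\delta+(k+K+1-\kappa)\delta'/2$. This expression increases with $\kappa$, so it is at most $V-\delta+(K+2-i)\delta'/2\le V-\delta+K\delta'/2$.
3. *The anchor belongs to an earlier block, or is the $A$ of an earlier epoch of block $j$.* The anchor has bonus at most $\alpha-\delta$, so the set has bonus at most $V-\delta$.
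4. *The anchor is the $B$ of an earlier epoch of block $j$.* The anchor has bonus at most $\alpha-\delta+\Pi_j$ and room at most $(k+1)\omega$. The set contains at most $k+1\le k+i$ keys, so its bonus is at most $V-\delta$.

The two bounds on the bonus differ by $\delta-K\delta'=2\delta'\ge1$. Let $\theta=\eta/(W+1)$. We conclude that every feasible set whose value is less than $\theta$ below the current optimum is full and contains the designated anchor. An algorithm with CR above $1-\theta$ must hold such a set after every key of blocks $1,\dots,J$.

**Counting the recourse.** Let $i$ be even. After the $(i-1)$-th key of the epoch, this algorithm holds a full set with $B$, which contains at most $k+K+1$ keys. After the $i$-th key it holds a full set with $A$. The revealed keys missing from that set have total weight $i\omega$, so at most $i$ of the $jn+k+i$ revealed keys are missing. The round therefore costs at least
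$$(jn+k)-(k+K+1)-1=jn-K-2\ge\Big(j-\frac12\Big)n$$
recourse operations. Block $j$ has $n/2$ such rounds, so the total is at least
$$\frac{n^2}2\sum_{j=1}^J\Big(j-\frac12\Big)=\frac{J^2n^2}4.$$

**Choice of parameters.** Let $J=\lceil8/\varepsilon\rceil$, and let $n$ be the smallest multiple of $K$ that exceeds $2\sqrt r/J$. Then $J^2n^2/4>r$. For large $r$ we have $n\ge2K+4$, and the number of items is
$$(J+2)n\le\Big(2+\frac4J\Big)\sqrt r+K(J+2)\le(2+\varepsilon)\sqrt r.$$
Hence no algorithm with at most $r$ recourse operations has CR above $1-\theta$. Since $J$ depends only on $\varepsilon$ and $n=O(\sqrt r)$,
$$\theta=\frac1{12n(K+2)^J(2^{J+3}n+1)}\ge\frac{c_\varepsilon}r$$
for a suitable $c_\varepsilon>0$. ∎

In summary, for fixed $\varepsilon>0$ and large $r$, the loss is $\Theta(\min\{u,1/r\})$ with up to $\lceil2\sqrt{r+1}\,\rceil$ outliers, and $\Theta(1/r)$ with $(2+\varepsilon)\sqrt r$ or more. Two questions remain open. The first is the order of the loss for tiny $u$ when $m$ exceeds $m_r$ by only $o(\sqrt r)$. There Lemma 2 shows that the loss does not vanish with $u$, but our bounds are far apart. The second is the constant on unrestricted instances, where the loss lies between $\frac1{r+2}$ and $\frac{1000}r$.

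## Appendix

### Proof of Lemma 4

We prove the following statement for every $Q'\subseteq Q$, by induction on $|Q'|$. If $I\subseteq[0,s_b]$ is a closed interval whose length $\ell$ satisfies $\ell\ge\lambda$ and $\ell\ge4s_q$ for all $q\in Q'$, then
$$|E\cap I|\le\frac{2\ell}\lambda\prod_{q\in Q'}\Big(1-\frac{c_q}8\Big).$$
The lemma is the case $Q'=Q$ and $I=[0,s_b]$.

If $Q'=\emptyset$, then $|E\cap I|\le\ell/\lambda+1\le2\ell/\lambda$.

Otherwise, let $q$ be the smallest element of $Q'$. Cut $I$ into $\lfloor\ell/(4s_q)\rfloor$ closed cells of equal length $\ell'$, so that $4s_q\le\ell'<8s_q$. In a cell $[x,x+\ell']$, the subinterval $[x+s_q,x+3s_q]$ contains an open interval of length $c_qs_q$ disjoint from $E$. Deleting it leaves two closed intervals, each of length at least $s_q$. Their total length is $\ell'-c_qs_q\le(1-c_q/8)\ell'$.

Do this in every cell. The resulting intervals cover $E\cap I$ and have total length at most $(1-c_q/8)\ell$. Each has length at least $s_q$, and we have $s_q\ge\lambda$ and $s_q\ge4s_{q'}$ for all $q'\in Q'\setminus\{q\}$. Applying the induction hypothesis for $Q'\setminus\{q\}$ to each of them and summing proves the statement. ∎
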